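# The Cost of Moment Matching in Batched Top-$k$ Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the batch allocation method TEAk of Goldberger and Rudi can be improved on its own objective, the Bayesian expected opportunity cost (EOC). A fixed fraction of a large pool of Gaussian items is to be selected, using $n$ samples per item spread over a warm-up and $T$ adaptive rounds. We prove that, for fixed $T$ and the best batch sizes, each round of TEAk gains a factor of exactly $(3+o(1))\log n$. Its EOC per item is thus of order $1/(n\log^T n)$, whereas the optimum is of order $n^{-2+2^{-T}}$. TEAk can lose a factor $n^{1-o(1)}$, and it needs at least $(1-o(1))\log n/\log\log n$ rounds to reach an accuracy for which $\log_2\log_2 n$ rounds suffice. The loss comes from its moment-matching step. Replacing the surrogate by its tangent line in the posterior variance gives an equally simple rule that is within a constant factor of the optimal dynamic program for every batch schedule.

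## 1. Introduction

This paper studies a decision maker who must select the best $k$ of $I$ items from noisy samples and can stop to look at the data only a few times. Goldberger and Rudi (2026a) propose a method for this task, called TEAk, that is built in two steps. It bounds the EOC by comparing every item with a common threshold. It then evaluates the bound at a moment-matched posterior, in which each item keeps its current mean and only its variance shrinks.

Batching is one of the main motivations for TEAk, but its rate guarantee does not reach large batches. That guarantee, one half of the optimal posterior exponent, concerns a fixed instance, bounded batches and a growing number of rounds. It leaves open how TEAk compares with the dynamic program it replaces when rounds are scarce. We answer this question for large Gaussian pools.

Earlier work values a batch in two ways. One holds the posterior means fixed, as in He et al. (2007) and Goldberger and Rudi (2026a,b). The other averages over their future movement, as in Chick and Inoue (2001) and Che and Namkoong (2023). We know of no earlier result that quantifies, as a function of the number of rounds, what is lost by holding the means fixed.

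Rates for the Bayesian objective are known in other regimes. For a fixed number of Bernoulli items and $k=1$, Komiyama et al. (2021) show that the optimal EOC is inversely proportional to the budget, and that two stages attain this order. For a single two-action problem with a sampling cost, Chernoff (1961) treats sequential rules and Hald and Keiding (1969, 1972) treat multistage rules.

Limited adaptivity is also well studied under other objectives. Jun et al. (2016) and Karpov et al. (2020) consider frequentist top-$k$ identification. Exponents involving $2^{-T}$ appear for batched minimax regret (Perchet et al. 2016, Gao et al. 2019) and for top-$k$ selection with noiseless binary labels (Zhang et al. 2026). We therefore do not regard the form of the optimal exponent $2-2^{-T}$ as new. Our contributions are the exact rate of TEAk and a rule that is near-optimal for each batch schedule separately.

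**Our approach.** In a large pool, the batch constraints act as prices and the items decouple, as in the relaxations of Whittle (1988) and Zhang and Frazier (2021). A change of measure then relates the EOC to the final posterior variance of an item whose true mean lies exactly on the threshold. TEAk multiplies the precision of such an item by roughly the logarithm of the inverse price. The main difficulty is to show that no schedule can make the price extremely small.

**Results and theoretical guarantees.** With $n$ samples per item and optimized batch sizes, we obtain the following.

| | TEAk | Optimal policy, and our rule |
|---|---|---|
| Order of EOC per item, $T$ fixed | $1/(n\log^T n)$ | $n^{-2+2^{-T}}$ |
| EOC per item, $T=\lceil\log_2\log_2 n\rceil$ | $n^{-1-o(1)}$ | $\Theta(n^{-2})$ |
| Rounds to reach $n^{-a}$, $1<a<2$ | $(a-1+o(1))\log n/\log\log n$ | bounded in $n$ |

For fixed $T$ we also find the leading constant of TEAk. Equal allocation gives order $1/n$, so with few rounds TEAk obtains almost none of the polynomial gain from adaptivity. Our rule keeps its threshold and its greedy batch builder and obtains all of that gain.

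We set up the model in §2, describe the two rules in §3, state the guarantees in §4 and discuss their scope in §5. The appendices contain the proofs.

## 2. Model and objective

We use the Gaussian model of Goldberger and Rudi (2026a). The means $\theta_1,\dots,\theta_I$ are independent $N(m,1)$, and samples of item $i$ are conditionally independent $N(\theta_i,1)$. We let $I\to\infty$ with $k/I\to\alpha\in(0,1)$. The problem is translation invariant, so we take $m=\Phi^{-1}(\alpha)$, which gives $\mathbb P(\theta_i>0)=\alpha$.

Here $\Phi$ and $\phi$ are the standard normal distribution function and density, and $\xi,\xi_0,\xi_1,\dots$ denote independent standard normals. The constants $c,C>0$ depend only on $\alpha$ and may change from line to line.

A *schedule* $s=(n_0;b_1,\dots,b_T)$ consists of an integer $n_0\ge1$ and reals $b_t\ge0$. The warm-up samples every item $n_0$ times. Round $t$ allocates a batch of $B_t$ samples on the basis of earlier rounds, where $B_t/I\to b_t$. The *budget* of $s$ is $n_0+\sum_t b_t$.

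After round $T$, the $k$ items with the largest posterior means $\mu_i$ are selected. If $\mathrm{top}_k$ denotes the sum of the $k$ largest coordinates, the EOC per item is
$$
I^{-1}\,\mathbb E\big[\mathrm{top}_k(\boldsymbol\theta)-\mathrm{top}_k(\boldsymbol\mu)\big].\tag{1}
$$
Let $R^*(s)$ be the lower limit, as $I\to\infty$, of the infimum of (1) over all policies. Let $R^{\rm TEA}(s)$ and $R^{\rm lin}(s)$ be the limits of (1) for the two rules of §3. For each of the three, $R_T(n)$ denotes the infimum over schedules with $T$ adaptive rounds and budget at most $n$. Throughout, $T\ge1$ and $n\ge3$.

## 3. Two surrogate objectives

### 3.1. Moment matching and its linearization

An item with $N$ samples has precision $p=N+1$, posterior variance $v=1/p$ and posterior mean $\mu$. In round $t$, both rules use TEAk's default threshold $q=q^*(t)$, above which the posterior expected number of true means is $k$.

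Let $\Psi(z)=\phi(z)-z\Phi(-z)$, and let $\bar v=1/(p+\Delta)$ be the variance after $\Delta$ more samples. Up to terms that do not depend on the batch, TEAk minimizes the sum over items of
$$
\ell^{\rm TEA}(\Delta)=\sqrt{\bar v}\;\Psi\big(|\mu-q|/\sqrt{\bar v}\big).
$$
The derivative of this expression in $\bar v$, at $\bar v=v$, is half the current posterior density at $q$. The *linearized rule* minimizes the sum of the tangent lines, or equivalently the sum of
$$
\ell^{\rm lin}(\Delta)=\tfrac12\,(\text{current posterior density at }q)\cdot\bar v .
$$
Weighting the future variance by the density at a threshold is the idea behind the targeted mean squared error criterion of Picheny et al. (2010) for contour estimation.

Write $\delta=|\mu-q|$. The gain from raising the precision from $j\ge p$ to $j+1$ is
$$
g^{\rm TEA}_j(\delta)=\frac12\int_j^{j+1}u^{-3/2}\phi(\delta\sqrt u)\,du,
\qquad
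g^{\rm lin}_j(\delta)=\frac{\sqrt p\,\phi(\delta\sqrt p)}{2j(j+1)}.\tag{2}
$$
Both gains are positive, at most $j^{-3/2}$, and strictly decreasing in $j$ and $\delta$. Each rule therefore forms its batch from the $B_t$ largest gains.

### 3.2. Reduction to a single item

An item's *demand* at a price $\lambda>0$ is the number of its gains that exceed $\lambda$. In the *single-item process* of a rule, one item has precision $p_0=n_0+1$ after the warm-up. In round $t$ it receives its demand at threshold $0$ and price $\lambda_t$. Subscript $t$ denotes the state after round $t$, and $\mathcal F_t$ the information available then.

The prices are any deterministic numbers for which $\mathbb E[p_t-p_{t-1}]=b_t$. They exist because $\mu_{t-1}$ has no atoms, so the expected demand decreases continuously from $\infty$ to $0$ as the price rises.

**Lemma 1 (Large-pool limit).** For either rule and every schedule, (1) converges to
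$$
R=\mathbb E\theta^+-\min_y\big\{\alpha y+\mathbb E(\mu_T-y)^+\big\}.
$$

**Remark 1.** When $\alpha=1/2$, Lemma 1 and all later results also hold for the second threshold $q^\dagger(t)$ of Goldberger and Rudi (2026a). We use only that it lies between the $k$th and $(k+1)$th largest posterior means.

Let $Z_t=\mu_t\sqrt{p_t}$, and let $f_t=\sqrt{p_t}\,\phi(Z_t)$ be the posterior density at $0$. Write $\mathbb P_0,\mathbb E_0$ for the law under which the item's true mean is $0$. Bayes' rule, in the density-ratio form of Dickey (1971), gives
$$
\mathbb E[f_tX]=\phi(m)\,\mathbb E_0[X]\qquad\text{for }\mathcal F_t\text{-measurable }X\ge0.\tag{3}
$$
Under $\mathbb P_0$,
$$
Z_t=\rho_tZ_{t-1}+\sqrt{1-\rho_t^2}\;\xi_t,\qquad \rho_t^2=v_t/v_{t-1},\tag{4}
$$
where $\rho_t$ is $\mathcal F_{t-1}$-measurable and $\xi_t$ is independent of $\mathcal F_{t-1}$. Define
$$
\psi(z)=\frac{\Psi(|z|)}{\phi(z)},\qquad \chi(z)=\frac{\Phi(z)-\mathbf 1\{z>0\}}{\phi(z)}.
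$$
Then $0<\psi\le1$ and $\mathbb E\psi(\xi)=1/2$, while $\chi$ is bounded and $\mathbb E\chi(\xi)=0$.

**Lemma 2 (EOC and the item on the threshold).** Let $w=\mathbb E_0v_T$. Then

(i) $\phi(m)\,\mathbb E_0[v_T\psi(Z_T)]\le R\le Cw$;

(ii) $R\le\phi(m)\,\mathbb E_0[v_T\psi(Z_T)]+C\sqrt w\,\big|\mathbb E_0[\sqrt{v_T}\,\chi(Z_T)]\big|$.

Part (i) reduces the analysis to following the variance of an item on the threshold. Part (ii) is needed only for the leading constant.

## 4. Theoretical guarantees

### 4.1. The optimal rate for a given schedule

Associate with a schedule the numbers
$$
P_0=n_0+1,\qquad P_t=P_{t-1}+b_t\sqrt{P_{t-1}}.\tag{5}
$$

**Theorem 1 (Optimal EOC and the linearized rule).**

(i) For every schedule, $\;c/P_T\le R^*(s)\le R^{\rm lin}(s)\le C/P_T$.

(ii) For all $T$ and $n$, $\;c\,n^{-2+2^{-T}}\le R^*_T(n)\le R^{\rm lin}_T(n)\le C\,n^{-2+2^{-T}}$.

To interpret (5), note that at precision $P$ a fraction of about $P^{-1/2}$ of the items is still in doubt. A batch of $b$ samples per item can give each of them about $b\sqrt P$ more. Part (i) shows that no policy does better, and that the linearized rule does this well without knowing the later batch sizes. The constants do not depend on $T$ or on the schedule.

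### 4.2. The rate of TEAk

We first describe TEAk's demand. For a price $\lambda$, define the *cap* $M=\min\{j\ge1:g_j^{\rm TEA}(0)\le\lambda\}$. Let $M_t$ be the cap for $\lambda_t$.

**Lemma 3 (Target precision).** Suppose a round with cap $M$ takes an item with posterior mean $\mu$ from precision $p\ge2$ to $p'\ge p$. Then

(i) $\mu^2(p'+1)\ge3\log\big(M/(p'+1)\big)$;

(ii) if $p'>p$, then $p'\le M$ and $\mu^2(p'-1)\le3\log\big(M/(p'-1)\big)$;

(iii) if $M\ge2$, then $1/p'-1/(M-1)\le\frac23\mu^2$.

Parts (i) and (ii) show the effect of holding the mean fixed. An item one standard deviation from the threshold has its precision multiplied by about $3\log(M/p)$, after which the surrogate treats it as settled. In fact its mean will move by about one standard deviation and may land on the threshold.

This does not yet give a lower bound. A schedule could use small batches to clear the posterior means out of a neighborhood of the threshold. A later batch could then have an enormous cap. The next lemma limits this effect.

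**Lemma 4 (Bound on the caps).** Every schedule with budget at most $n$ has $M_t\le C^t\,n^4/p_0^2$ for all $t$.

With these two lemmas we obtain our main result.

**Theorem 2 (Rate of TEAk).**

(i) For all $T$ and $n$,
$$
R^{\rm TEA}_T(n)\ge\frac1{n\,(C\log n)^T}.
$$

(ii) For fixed $T$, as $n\to\infty$,
$$
R^{\rm TEA}_T(n)=(1+o(1))\,\frac{\phi(m)}{2n\,(3\log n)^T}.
$$

(iii) If $T=(\gamma+o(1))\log n/\log\log n$ with $\gamma\ge0$, then $R^{\rm TEA}_T(n)=n^{-\min\{1+\gamma,\,2\}+o(1)}$.

Equal allocation has EOC per item $(1+o(1))\phi(m)/(2n)$. Part (ii) therefore says that each adaptive round is worth a factor of $3\log n$ to TEAk, however the budget is divided. Part (iii) gives the whole trade-off between rounds and accuracy.

### 4.3. The number of rounds

Comparing the two theorems gives the following directly.

**Corollary 1 (Gap to the optimum).**

(i) For fixed $T$, the ratio $R_T^{\rm TEA}(n)/R_T^*(n)$ is of order $n^{1-2^{-T}}/\log^Tn$. For $T=\lceil\log_2\log_2n\rceil$, it is $n^{1-o(1)}$.

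(ii) For $1<a<2$, the least $T$ with $R_T^{\rm TEA}(n)\le n^{-a}$ is $(a-1+o(1))\log n/\log\log n$. For the linearized rule and large $n$, any $T$ with $2^{-T}<2-a$ suffices.

(iii) To reach the best possible order $n^{-2}$, TEAk needs at least $(1-o(1))\log n/\log\log n$ rounds. For the linearized rule, $\lceil\log_2\log_2n\rceil$ rounds suffice.

## 5. Discussion

With large batches, TEAk can be improved by a factor of $n^{1-o(1)}$, and Theorem 1 shows where the improvement ends. The linearized rule retains the common threshold, separability and greedy optimization, so none of these causes the gap. The cause is the way moment matching extrapolates the value of a sample across a batch.

Our results concern Gaussian items with a common variance and $k$ proportional to $I$, and the pool grows before the budget per item does. They do not conflict with the posterior-rate theorem of Goldberger and Rudi (2026a), or with their batch experiments at 50 samples per item. The linearized surrogate is defined for every sampling family in that paper, but we have proved its guarantee only in the Gaussian case.

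## Appendix A. Proofs for §3

Each item draws its samples in order from its own infinite stream. We write $Z(j)$ and $f(j)$ for the values of $Z$ and $f$ at precision $j$ along the stream. Under $\mathbb P_0$, $Z(j)=(m+S_{j-1})/\sqrt j$, where $S$ is a standard Gaussian random walk.

**Proof of Lemma 1 and Remark 1.** For fixed $x$, the average posterior probability of $\{\theta_i\ge x\}$ is a conditional expectation of the fraction of items with $\theta_i\ge x$. It therefore converges in $L^1$ to $\mathbb P(\theta\ge x)$. This limit exceeds $\alpha$ for $x<0$ and is below $\alpha$ for $x>0$. Hence $q^*(t)\to0$ in probability.

Run both the actual rule and the single-item process on each stream. The $I$ single-item processes are i.i.d. We show by induction that the two precisions agree for all but $o_{\mathbb P}(I)$ items. This holds after the warm-up. Assume it holds before round $t$.

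Let $\hat d_i(\lambda)$ be the demand of item $i$ at its actual state and threshold, and let $d_i(\lambda)$ be its single-item demand. For fixed $\lambda$, demands are bounded, and almost surely $d_i(\lambda)$ is unchanged by a small enough shift of the threshold. Thus $I^{-1}\sum_i|\hat d_i(\lambda)-d_i(\lambda)|\to0$ in probability.

Fix $\eta>0$ and choose $\lambda<\lambda_t$ with $\mathbb Ed_i(\lambda)=b_t+\eta$. With probability tending to one, more than $B_t$ gains exceed $\lambda$, so the actual allocation satisfies $\Delta_i\le\hat d_i(\lambda)$ for all $i$. Also $d_i(\lambda_t)\le d_i(\lambda)$. In both inequalities the average slack is $\eta+o_{\mathbb P}(1)$, so
$$
I^{-1}\sum_i|\Delta_i-d_i(\lambda_t)|\le2\eta+o_{\mathbb P}(1).
$$
The summands are integers and $\eta$ is arbitrary, which completes the induction.

The function $\mathrm{top}_k$ is $1$-Lipschitz in $\ell^1$, and posterior means have second moments at most $1+m^2$. By Cauchy–Schwarz, replacing the actual means by the single-item means changes (1) by $o(1)$. For i.i.d. integrable $X_i$, convergence of the empirical quantile function in $L^1$ gives
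$$
I^{-1}\mathbb E\,\mathrm{top}_k(\mathbf X)\to\min_y\{\alpha y+\mathbb E(X-y)^+\}.
$$
For $X=\theta$ the minimum is at $y=0$. This proves the lemma.

If $\alpha=1/2$, then $m=0$ and $\mu_{t-1}$ is symmetric. Its support contains $0$, since each round either leaves the mean unchanged or adds a Gaussian increment. So $0$ is its unique median. The induction hypothesis then forces the $k$th and $(k+1)$th largest posterior means to tend to $0$ in probability. Thus $q^\dagger(t)\to0$, and the same induction applies. ∎

**Proof of Lemma 2.** Drop the subscript $T$. Let $\pi$ be the prior density, and let $\mathbb E_y$ be expectation given $\theta=y$. We have $R=\max_y\{J(y)-h(y)\}$, where
$$
J(y)=\mathbb E(\theta-y)^+-\mathbb E(\mu-y)^+=\mathbb E\big[\sqrt v\,\Psi(|\mu-y|/\sqrt v)\big],
$$
$$
h(y)=\alpha y+\mathbb E(\theta-y)^+-\mathbb E\theta^+.
$$
By (3), $J(0)=\phi(m)\mathbb E_0[v\psi(Z)]$, which gives the lower bound in (i).

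Since $\Psi\le\phi$ on $[0,\infty)$, the version of (3) at $y$ gives $J(y)\le\pi(y)\mathbb E_yv$. Also $h(0)=h'(0)=0$ and $h''=\pi$. Unimodality of $\pi$ then gives
$$
h(y)\ge\tfrac12y^2\min\{\pi(0),\pi(y)\}\ge c\,y^2\pi(y).
$$

We next compare $\mathbb E_yv$ with $w$ for $y\ne0$. Given $\theta=y$, the log-likelihood ratio of $y$ against $0$ is a Brownian motion with drift $y^2/2$ and variance $y^2$, observed at integer times. Its hitting time $H$ of a level $A\ge1$ is inverse Gaussian, with $\mathbb E_yH^{-1}=y^2/(2A)+y^2/A^2$. If the final log-likelihood ratio exceeds $A$, then $v\le1/H$. Changing measure on the complementary event gives
$$
\mathbb E_yv\le e^Aw+2y^2/A .
$$
For a large constant $A$, it follows that $J(y)-h(y)\le\pi(y)(Cw-cy^2)$. Hence $R\le Cw$. Since $R\ge0$, a maximizer $y^*$ also satisfies $|y^*|\le C\sqrt w$.

Finally, $F(y)=\alpha y+\mathbb E(\mu-y)^+$ is convex, so $R-J(0)=F(0)-F(y^*)\le|y^*||F'(0)|$. By (3),
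$$
F'(0)=\mathbb P(\theta>0)-\mathbb P(\mu>0)=\phi(m)\,\mathbb E_0[\sqrt v\,\chi(Z)],
$$
which proves (ii). ∎

## Appendix B. Proofs for §4

### B.1. The optimal rate

We first prove one lemma.

**Lemma 5.** In the single-item process, $\mathbb E_0f_t^{-1/2}\le C(\mathbb E_0v_t)^{1/4}$.

*Proof.* The process $\phi(m)/f(j)$ is a likelihood ratio, so $f(j)^{-3/4}$ is a $\mathbb P_0$-supermartingale. The precision $p_t$ is a bounded stopping time of the stream. Hence
$$
\mathbb E_0[f_t^{-3/4};\,p_t\ge j]\le\mathbb E_0f(j)^{-3/4}=Cj^{-3/8}\,\mathbb E_0e^{3Z(j)^2/8}\le Cj^{-3/8}.
$$
Put $w=\mathbb E_0v_t$. Markov's inequality gives $\mathbb P_0(p_t<2j)\le2jw$, so by Hölder's inequality
$$
\mathbb E_0[f_t^{-1/2};\,j\le p_t<2j]\le Cj^{-1/4}\min\{1,2jw\}^{1/3}.
$$
Sum over $j=1,2,4,\dots$. The terms decay geometrically on both sides of $j=1/w$, so the sum is at most $Cw^{1/4}$. ∎

**Proof of Theorem 1(i), lower bound.** Fix any policy and follow an item $J$ chosen uniformly and independently. Let $\mathbb P_0$ be the law under which $\theta_J=0$ and the other means follow the prior. Identity (3) holds for functions of $J$ and the whole history.

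Put $\kappa=\phi(0)/\phi(m)\ge1$ and $\Delta_t=p_t-p_{t-1}$. Since $f_{t-1}\le\phi(0)\sqrt{p_{t-1}}$,
$$
\mathbb E_0\big[\Delta_t/\sqrt{p_{t-1}}\big]\le\kappa\,\mathbb E\Delta_t=\kappa B_t/I .
$$
Let $y_t=\mathbb E_0\sqrt{p_t}$. Write $p_t=\sqrt{p_{t-1}}\,(\sqrt{p_{t-1}}+\Delta_t/\sqrt{p_{t-1}})$. Cauchy–Schwarz gives
$$
y_t^2\le y_{t-1}(y_{t-1}+\kappa B_t/I).
$$
By induction, $y_T^2\le\kappa^2P_T+o(1)$, uniformly over policies. With $j=\lceil5\kappa^2P_T\rceil$, we obtain $\mathbb P_0(p_T\le j)\ge1/2$ for large $I$.

Since $\mathrm{top}_k(\boldsymbol\mu)\le\sum_i\mu_i^+$, the quantity (1) is at least $\mathbb E\theta_J^+-\mathbb E\mu_J^+-o(1)$. Give item $J$ free samples until its precision is at least $j$. By Jensen's inequality this cannot decrease $\mathbb E\mu_J^+$. Applying (3) to the enlarged history gives
$$
\mathbb E\theta_J^+-\mathbb E\mu_J^+\ge\frac{\phi(m)}{j}\,\mathbb E_0\big[\psi(Z(j));\,p_T\le j\big]\ge\frac cj .
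$$
The last step uses $\mathbb P_0(|Z(j)|\le|m|+2)\ge3/4$. ∎

**Proof of Theorem 1(i), upper bound.** Consider the single-item process of the linearized rule, and let $w_t=\mathbb E_0v_t$. We claim that
$$
1/w_t\ge1/w_{t-1}+c\,b_t/\sqrt{w_{t-1}}.\tag{6}
$$
This is trivial if $b_t=0$, so assume $b_t>0$. Write $p=p_{t-1}$ and $f=f_{t-1}$.

By (2), $p_t$ minimizes $f/(2p')+\lambda_tp'$ over integers $p'\ge p$. It therefore minimizes $\mathbb E[f/p']=\phi(m)\mathbb E_0[1/p']$ among all, possibly randomized, allocations with mean $b_t$.

For comparison, let $x=b_t\sqrt f/\mathbb E\sqrt f$, and round $x$ at random to an adjacent integer $\Delta$ with mean $x$. The average of $1/(p+\Delta)$ over the rounding is at most $1/(p+x/2)$. For $x\ge1$ this follows from $\lfloor x\rfloor\ge x/2$. For $x<1$ it reduces to $p+1\le2p+x$. Thus, for every $a\in[0,1]$,
$$
w_t\le\mathbb E_0\frac1{p+x/2}\le a^2w_{t-1}+(1-a)^2\,\mathbb E_0\frac2x .
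$$
Minimizing over $a$ gives $1/w_t\ge1/w_{t-1}+1/\mathbb E_0[2/x]$. By (3) and Lemma 5,
$$
\mathbb E_0[2/x]=2\phi(m)\big(\mathbb E_0f^{-1/2}\big)^2/b_t\le C\sqrt{w_{t-1}}/b_t .
$$
This proves (6), and we may take $c\le1$ there. Since $1/w_0=P_0$, induction gives $1/w_t\ge c^2P_t$ with the same $c$ for all $t$. Lemma 2(i) completes the proof. ∎

**Proof of Theorem 1(ii).** For a budget of at most $n$,
$$
P_t=P_0+\sum_{r\le t}b_r\sqrt{P_{r-1}}\le(n+1)\sqrt{P_{t-1}},
$$
so $P_T\le(n+1)^{2-2^{-T}}$. Conversely, take $n_0=\lfloor n/2\rfloor$ and $b_t=n2^{t-T-2}$. From $P_0\ge n/2$ and $P_t\ge b_t\sqrt{P_{t-1}}$,
$$
\log_2P_T\ge(2-2^{-T})\log_2n-\sum_{j\ge0}(j+2)2^{-j}=(2-2^{-T})\log_2n-6 .
$$
Now apply part (i). ∎

### B.2. Lower bounds for TEAk

From here on, all quantities refer to the single-item process of TEAk, and $g_j=g_j^{\rm TEA}$.

**Proof of Lemma 3.** From (2), for $1\le i\le j$,
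$$
e^{-\delta^2(j+1)/2}\le\frac{g_j(\delta)}{g_j(0)}\le e^{-\delta^2j/2},
\qquad
\Big(\frac{j+1}{i+1}\Big)^{3/2}\le\frac{g_i(0)}{g_j(0)}\le\Big(\frac ji\Big)^{3/2}.
$$
Part (i) is trivial unless $p'\le M-2$. In that case it follows from these bounds and $g_{p'}(|\mu|)\le\lambda<g_{M-1}(0)$. Part (ii) follows in the same way from $g_{p'-1}(|\mu|)>\lambda\ge g_M(0)$.

For (iii) we may assume $2\le p'\le M-2$. Using (i) and $\log x\ge1-1/x$,
$$
\frac1{p'}-\frac1{M-1}=\frac{(p'+1)M}{p'(M-1)}\Big(\frac1{p'+1}-\frac1M\Big)\le2\cdot\frac{\mu^2}3 .\qquad∎
$$

**Proof of Lemma 4.** Fix $t$ and $0<\varepsilon\le1/p_0$. We show that enough probability remains near the threshold for a large $M_t$ to overspend the budget.

For $0\le r\le t-1$, define
$$
K_r=\max\big(\{2\}\cup\{M_j:r<j<t\}\big),\qquad
a_r^2=\max\Big\{\varepsilon^2,\;v_r-\frac1{K_r-1}\Big\}.
$$
Both sequences are nonincreasing. Let $\tau$ be the first $r$ at which
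$$
p_r=K_r-1\quad\text{and}\quad\frac1{p_r(p_r+1)}>\varepsilon^2,
$$
or $\tau=t-1$ if there is none. In either case $a_\tau=\varepsilon$.

*Step 1: the size of one move.* Suppose $r<\tau$ and $|\mu_r|\le a_r$. Given $\mathcal F_r$, we have $\mu_{r+1}\sim N(\mu_r,\sigma^2)$ with $\sigma^2=v_r-v_{r+1}$. Both $\sigma$ and $a_{r+1}$ are $\mathcal F_r$-measurable. We claim that
$$
\tfrac13(a_r^2-a_{r+1}^2)\le\sigma^2\le2a_r^2.\tag{7}
$$
For the upper bound, assume $\sigma>0$, so that $p_r<p_{r+1}\le K_r$. If $p_r=K_r-1$, then $\sigma^2\le\varepsilon^2$ because $r<\tau$. If $p_r\le K_r-2$, then $\sigma^2\le v_r-1/K_r\le2\big(v_r-1/(K_r-1)\big)$.

The lower bound is trivial if $a_r=\varepsilon$, so assume $a_r^2=v_r-1/(K_r-1)$. If $K_{r+1}=K_r$, then $a_{r+1}^2\ge a_r^2-\sigma^2$. Otherwise $M_{r+1}=K_r$, and Lemma 3(iii) gives $a_r^2-\sigma^2\le\frac23a_r^2$. This proves (7).

*Step 2: staying near the threshold.* By (7), the interval $[-a_{r+1},a_{r+1}]$ is at distance at most $a_r-a_{r+1}\le\sqrt3\,\sigma$ from $\mu_r$. If $\sigma=0$, it contains $\mu_{r+1}$. If $\sigma>0$, it has a subinterval of length $\min\{\sigma,2a_{r+1}\}$ lying within $3\sigma$ of $\mu_r$. Since $\sigma\le2a_r$, in both cases
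$$
\mathbb P\big(|\mu_{r+1}|\le a_{r+1}\mid\mathcal F_r\big)\ge\phi(3)\,a_{r+1}/a_r .
$$
Thus $V_r=\mathbf 1\{|\mu_r|\le a_r\}/a_r$ satisfies $\mathbb EV_{(r+1)\wedge\tau}\ge\phi(3)\,\mathbb EV_{r\wedge\tau}$. Also $\mathbb EV_0\ge c$, because $a_0\le1$ and $\mu_0\sim N(m,1-v_0)$ with $v_0\le1/2$. Therefore
$$
\mathbb P(|\mu_\tau|\le\varepsilon)\ge c^t\varepsilon.\tag{8}
$$

*Step 3: the demand in round $t$.* Put $x=\varepsilon^2p_0\le\varepsilon$, and suppose that $M_t\ge2/x^2$. Since $3\log2>1$, Lemma 3(i) shows that for every $y\ge x$,
$$
|\mu_{t-1}|\le y\quad\Longrightarrow\quad p_t+1\ge y^{-2}.
$$
Condition on $\mathcal F_\tau$ with $|\mu_\tau|\le\varepsilon$. After round $\tau$ and before round $t$, the item receives at most one sample, because all caps in between are at most $p_\tau+1$. Whether it receives one is determined by $\mathcal F_\tau$, because its state does not change until it does.

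If it receives none, then $p_t+1\ge\varepsilon^{-2}$. If it receives one, then $\mu_{t-1}\sim N(\mu_\tau,\sigma^2)$ with $\varepsilon<\sigma\le1/p_0$. In that case $|\mu_{t-1}|\le x$ with probability at least $2\phi(2)xp_0$, and
$$
\mathbb E[p_t+1\mid\mathcal F_\tau]\ge2\phi(2)\,p_0/x=2\phi(2)\,\varepsilon^{-2}.
$$
Combining both cases with (8) gives $n+2\ge\mathbb E[p_t+1]\ge c_1^t/\varepsilon$ for a constant $c_1\in(0,1)$.

This is false for $\varepsilon=c_1^t/(2n+4)$, which is at most $1/p_0$. For that $\varepsilon$ we conclude that $M_t<2/(\varepsilon^4p_0^2)\le C^tn^4/p_0^2$. ∎

**Proof of the lower bounds in Theorem 2.** Fix a schedule with budget at most $n$. Let $C_1\ge32$ be a valid constant in Lemma 4, and set
$$
L=3\Big(1+\frac1{p_0}\Big)\log\frac{C_1^Tn^4}{p_0^3}\ \ge\ 3\log(4n).
$$
Lemmas 3(ii) and 4 give
$$
v_t\ge v_{t-1}\min\{1,Z_{t-1}^2/L\}.\tag{9}
$$

Fix $A\ge2$ and let $D=\{z:1/A\le|z|\le A\}$. Let $G$ be either $z^2\mathbf 1_D(z)$ or $\psi(z)\mathbf 1_D(z)$, and define
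$$
\bar G(\rho,z)=\mathbb E\,G\big(\rho z+\sqrt{1-\rho^2}\,\xi\big).
$$
We need two properties of $\bar G$.

First, $\bar G\ge c_A>0$ on $[0,1]\times D$. To see this, put $\sigma=\sqrt{1-\rho^2}$. Then $|z-\rho z|\le A\sigma$, and $D$ includes an interval of length $\sigma$ that contains $z$. That interval is hit with probability at least $\phi(A+1)$, and $G$ is bounded away from zero on $D$.

Second, $\bar G(\rho,z)\to\mathbb EG(\xi)$ as $\rho\to0$, uniformly over $z\in D$, by convergence in total variation.

Let $U_t=v_tZ_t^2\mathbf 1_D(Z_t)$. If $L\ge A^2$, then (9) gives $v_t\ge U_{t-1}/L$. By (4),
$$
\mathbb E_0[v_tG(Z_t)\mid\mathcal F_{t-1}]=v_t\,\bar G(\rho_t,Z_{t-1})\ge c_A\,U_{t-1}/L .\tag{10}
$$
Take $A=2$. Apply (10) with the first choice of $G$ for $t<T$ and with the second for $t=T$. Since $\mathbb E_0U_0\ge c/p_0$, Lemma 2(i) yields
$$
R^{\rm TEA}(s)\ge\frac{c^{T+1}}{p_0L^T}.\tag{11}
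$$
If $T\le\log n$, then $L\le C\log n$, and (i) follows. If $T>\log n$, then (i) follows from the bound $c/n^2$ in Theorem 1(ii) after enlarging $C$. Part (i) and the bound $c/n^2$ together give the lower bound in (iii).

Now fix $T$ and let $n\to\infty$. If $p_0<n/\log n$, then (11) exceeds the value in (ii) by a factor tending to infinity. So assume $n/\log n\le p_0\le n+1$, in which case $L=(3+o(1))\log n$.

For fixed $A$, the constant $c_A$ in (10) can then be replaced by $\mathbb EG(\xi)-o(1)$. When $\rho_t^2\le L^{-1/2}$, this follows from the second property of $\bar G$. Otherwise $v_t\ge U_{t-1}/(A^2\sqrt L)$, and the first property gives a larger bound.

Also $\mathbb E_0U_0=\big(\mathbb E[\xi^2\mathbf 1_D(\xi)]-o(1)\big)/p_0$. Iterating as before,
$$
\liminf_{n\to\infty}\;n(3\log n)^TR_T^{\rm TEA}(n)\ge\phi(m)\,\mathbb E[\psi(\xi)\mathbf 1_D(\xi)]\;\big(\mathbb E[\xi^2\mathbf 1_D(\xi)]\big)^T .
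$$
The right-hand side tends to $\phi(m)/2$ as $A\to\infty$. ∎

### B.3. Matching upper bounds for TEAk

Let $n$ be large and $T\le\log n$. Set
$$
n_0=\big\lfloor n-n/\sqrt{\log n}\big\rfloor,\qquad M=\lfloor n^2/\log^4n\rfloor .
$$
Use the price $g_M(0)$, whose cap is $M$, in every round, and let $b_t$ be the resulting expected demand. The next lemma gives $\sum_tb_t\le Cn/\log n$, so this schedule has budget at most $n$.

**Lemma 6 (Cost of a round).** For every $t$, $b_t\le C\sqrt M$.

*Proof.* We first show that $\mathbb P(|\mu_t|\le\delta)\le C\delta$ for all $t$ and all $\delta\ge M^{-1/2}$. This is clear for $t=0$. For $t\ge1$ it suffices to prove
$$
\mathbb P(|\mu_t|\le\delta\mid\mathcal F_{t-1})\le C\,\mathbb P(|\theta|\le\delta\mid\mathcal F_{t-1}).
$$
Given $\mathcal F_{t-1}$, the variables $\mu_t$ and $\theta$ are normal with mean $\mu_{t-1}$ and with variances $\sigma^2=v_{t-1}-v_t$ and $v_{t-1}$, respectively. There are three cases.

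- If $v_t\le100\delta^2$, then $\mathbb P(|\theta|\le\delta\mid\mathcal F_t)\ge c$ on $\{|\mu_t|\le\delta\}$, and the tower property applies.
- If $\sigma^2\ge v_{t-1}/4$, then the density of $\mu_t$ is at most twice that of $\theta$.
- Otherwise $p_t<M/100$ and $v_t>3v_{t-1}/4$. Lemma 3(i) gives $\mu_{t-1}^2\ge8v_t\ge6v_{t-1}$. So $[-\delta,\delta]$ is at distance at least $\sqrt{v_{t-1}}$ from $\mu_{t-1}$. At such distances a normal density increases with its variance on $(0,v_{t-1}]$, so the inequality holds with $C=1$.

By Lemma 3(ii), every integer $j\in[p_{t-1},p_t)$ satisfies $j<M$ and $\mu_{t-1}^2\le3\log(M/j)/j$. Hence
$$
b_t\le C\sum_{j<M}\sqrt{\frac{1+3\log(M/j)}{j}}\le C\sqrt M.\qquad∎
$$

**Lemma 7 (Final variance).** Fix $\eta\in(0,1)$, and put $M'=\lfloor n^{2-\eta}\rfloor$ and $\Lambda=\log(M/M')$. For large $n$,
$$
\big(\mathbb E_0v_T^{1.1}\big)^{1/1.1}\le\frac{C^{T+1}}{n\Lambda^T}+\frac C{M'}.
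$$

*Proof.* Let $H$ be the first $j\ge1$ with $j=M'$ or $Z(j)^2>2.5\log(M/j)$. Since $\Lambda\to\infty$, for large $n$ and $j\le M'$ the second condition implies $S_{j-1}^2>2.45\,j\log(M/j)$. By the Gaussian maximal inequality, whenever $1.1x\le M'$, this happens for some $j\in[x,1.1x]$ with probability at most $2(1.1x/M)^{1.11}$. Summing over the blocks with $x=M'/1.1^i$, $i\ge1$, gives
$$
\mathbb E_0H^{-1.1}\le C(M')^{-1.1}.
$$

Define $Y_t=v_t^{1.1}e^{Z_t^2/40}\mathbf 1\{p_t<H\}$, which is $\mathcal F_t$-measurable. We have $Y_t=0$ unless $p_{t-1}<H$ and $p_t<M'$, and this event is $\mathcal F_{t-1}$-measurable. On it, put $x=(p_t+1)/p_{t-1}$ and $u=\log(M/(p_t+1))\ge\Lambda$. Lemma 3(i) and the definition of $H$ give
$$
3u\le xZ_{t-1}^2\le2.5\,x\,(u+\log x).
$$
For large $n$ this forces $x>1.15$, and so $\rho_t^2=1/(x-1/p_{t-1})\le0.9$. The first inequality also gives $\rho_t^2\le2/x\le Z_{t-1}^2/\Lambda$.

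By (4) and the formula for the exponential moment of a squared normal,
$$
\mathbb E_0[Y_t\mid\mathcal F_{t-1}]\le v_{t-1}^{1.1}\Big(\frac{Z_{t-1}^2}\Lambda\Big)^{1.1}\cdot2e^{0.95Z_{t-1}^2/40}\le C\Lambda^{-1.1}\,Y_{t-1}.
$$
The lemma follows from $\mathbb E_0Y_0\le Cn^{-1.1}$ and $v_T^{1.1}\le Y_T+H^{-1.1}$. ∎

**Proof of the upper bounds in Theorem 2.** We have $\Lambda=(\eta+o(1))\log n$. In the setting of (iii), Lemmas 2(i) and 7 give
$$
R_T^{\rm TEA}(n)\le n^{-1-\gamma+o(1)}+Cn^{-2+\eta}.
$$
Since $\eta$ is arbitrary, this proves (iii).

For (ii), fix $T$ and work under $\mathbb P_0$. Suppose that $p_{t-1}=n^{1+o(1)}$ and $1/A\le|Z_{t-1}|\le A$ for a fixed $A$. Lemma 3(i) shows that $p_t>p_{t-1}$ for large $n$, and Lemma 3(ii) then shows that $p_t=n^{1+o(1)}$. Both logarithms in Lemma 3 are therefore $(1+o(1))\log n$, and
$$
\rho_t^2=(1+o(1))\,\frac{Z_{t-1}^2}{3\log n}\to0 .
$$
Since $p_0/n\to1$ and $Z_0$ converges in law to a standard normal, induction with (4) gives
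$$
\big(n(3\log n)^Tv_T,\;Z_T\big)\ \Longrightarrow\ \big(\xi_0^2\cdots\xi_{T-1}^2,\;\xi_T\big).
$$
By Lemma 7 with $\eta=1/2$, the first coordinate is bounded in $L^{1.1}$, and so it is uniformly integrable. The functions $\psi$ and $\chi$ are bounded and almost everywhere continuous. Writing $W=n(3\log n)^T$, we obtain
$$
W\,\mathbb E_0v_T\to1,\qquad W\,\mathbb E_0[v_T\psi(Z_T)]\to\tfrac12,\qquad\sqrt W\,\mathbb E_0[\sqrt{v_T}\,\chi(Z_T)]\to0 .
$$
Lemma 2(ii) now gives $\limsup_n W R_T^{\rm TEA}(n)\le\phi(m)/2$. ∎
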